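# SHARP WORST-CASE EXPONENTS FOR LOCAL MAXIMIZERS IN TENSOR APPROXIMATION WITH ONE OR TWO ORTHONORMAL FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how poor a limit of the SVD-based algorithm of Guan and Chu can be when the tensor is exactly a sum of $R$ feasible rank-1 terms of unit weight. For every order $k\ge3$, every $\delta>0$, and infinitely many $R$, we construct such a tensor with a nondegenerate local maximizer whose squared weights are all $O(R^{2-k+\delta})$. The example works with either one or two orthonormal factor matrices. The maximizer attracts the algorithm and survives small perturbations of the tensor. The exponent is optimal: in the same setting, every local maximizer satisfying the full-rank condition of Guan and Chu has a squared weight of at least $c_kR^{2-k}$. For $k=3$, the worst ratio between the value of such a maximizer and the optimal value therefore has exponent exactly $-1$. The construction is asymptotic and needs very large $R$.

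**Key words.** tensor, orthogonal low-rank approximation, local maximizer, polar decomposition, weighing matrix

**AMS subject classifications.** 15A69, 65F99, 90C26, 05B20

## 1. Introduction.

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$. The orthogonal rank-$R$ approximation problem with $\mu$ orthonormal factors is

$$\max\ F=\sum_{r=1}^R\lambda_r^2,\qquad \lambda_r=\Big\langle T,\bigotimes_{i=1}^k\mathbf u_r^{(i)}\Big\rangle. \tag{1.1}$$

The $\mathbf u_r^{(i)}$ are unit vectors, and $U^{(i)}=[\mathbf u_1^{(i)},\dots,\mathbf u_R^{(i)}]$ must have orthonormal columns for $i>k-\mu$. We call these modes *orthonormal* and the others *free*. The squared approximation error is $\|T\|_F^2-F$.

Guan and Chu [7] treat (1.1) by alternating singular value and polar decompositions. Their convergence theorem does not address the quality of the limit, and they ask which tensors and initial guesses lead to a global optimum. The most favorable input is an *exactly decomposable* tensor

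$$T=\sum_{s=1}^R\sigma_s\bigotimes_{i=1}^k\mathbf a_s^{(i)},\qquad \sigma_s>0, \tag{1.2}$$

where the $\mathbf a_s^{(i)}$ form a feasible point. Then $\max F=\|T\|_F^2=\sum_s\sigma_s^2$. In the experiments of [7], with $k=4$ and $\mu=2$, the algorithm reaches the optimal value on slightly perturbed tensors of this kind. We study how much of this observation can be made into a guarantee.

Convergence to stationary points has been analyzed for $\mu=k$ by Chen and Saad [3] and Hu and Ye [9], for $\mu=1$ by Wang, Chu, and Yu [14], and for general $\mu$ by Yang [16] and Ye and Hu [18]. A recent block version is given in [10]. These results do not compare the limit with the optimum. Yang [16, 17] proves approximation bounds for specially constructed starting points. For the related problem of joint diagonalization, He and Kressner [8] point out the lack of global guarantees for optimization methods.

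Other formulations of tensor decomposition have no spurious local minima under orthogonality or incoherence assumptions [6, 11], while a bad local minimum of an unconstrained symmetric formulation is constructed in [15]. Tight worst-case examples for Tucker approximation appear in [5]. We know of no earlier determination of the worst-case quality of local maximizers of (1.1) for the tensors (1.2).

Our results are as follows. Here all $\sigma_s=1$, so that $\max F=R$.

- For $\mu\in\{1,2\}$, $k\ge3$, $\delta>0$, and infinitely many $R$, there are examples with an attracting nondegenerate local maximizer at which every $\lambda_r^2=O(R^{2-k+\delta})$ (Theorem 4.2).
- For the same $k$ and $\mu$, every local maximizer satisfying the full-rank condition of [7] has $\max_r\lambda_r^2\ge c_kR^{2-k}$. For $k=3$ it also has $F\ge1/2$ (Theorem 4.4).
- For $k=4$ and $\mu=2$, both deterministic initial guesses of [7] fail on open sets of tensors arbitrarily close to such an example (Corollary 5.1).
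- For $k=\mu=3$ and $R$ a power of 4, there is an explicit second-order stationary point with $F=1$ (Proposition 5.2).

To interpret the exponent, take all $I_i=R$, draw a uniformly random feasible point, and optimize one free mode. The expected value of each $\lambda_r^2$ is then $R^{2-k}$. Up to a factor $O(R^\delta)$, a stable limit of the algorithm can thus be as poor as a single update of a random guess.

Section 2 collects background. Section 3 constructs the matrices behind the example, and section 4 proves the two matching bounds. Section 5 gives the further examples, and section 6 concludes.

## 2. Preliminaries.

The symbol $\circ$ denotes the entrywise product, $J$ an all-ones matrix, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the spectral norm.

Let $\mathbf v_r^{(i)}$ be the contraction of $T$ with all $\mathbf u_r^{(j)}$, $j\ne i$. Put $V^{(i)}=[\mathbf v_1^{(i)},\dots,\mathbf v_R^{(i)}]$ and $\Lambda=\operatorname{diag}(\lambda_r)$. A feasible point is stationary if and only if

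$$\lambda_r\mathbf v_r^{(i)}=\lambda_r^2\mathbf u_r^{(i)}\quad(i\le k-\mu),\qquad V^{(i)}\Lambda=U^{(i)}S^{(i)}\quad(i>k-\mu) \tag{2.1}$$

with symmetric matrices $S^{(i)}$. We call it *regular* if $V^{(i)}\Lambda$ has full column rank in every orthonormal mode. This is the rank condition in Assumption A of [7], and it implies that all $\lambda_r\neq0$. A local maximizer is *nondegenerate* if its Hessian on the feasible manifold is negative definite.

By *Algorithm 1* we mean Algorithm 1 of [7]. One sweep has two stages.

1. For a fixed list of pairs covering the free modes, and for each $r$, contract $T$ with the $r$th vectors of all other modes. Replace the two vectors by a dominant singular pair of the resulting matrix. If there is only one free mode, we regard the contraction as a matrix with one column.
2. For each orthonormal mode in turn, replace $U^{(i)}$ by the orthonormal polar factor of $V^{(i)}\Lambda$.

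Changing the signs of input vectors changes only the signs of output vectors. When discussing convergence, we identify feasible points that differ by such signs.

**Lemma 2.1.** *Let $x^*$ be a nondegenerate local maximizer for $T$ at which every $S^{(i)}$ is positive definite, and let $\mathcal N$ be a neighborhood of $x^*$. For all tensors $T'$ near $T$ and all starting points near $x^*$, Algorithm 1 converges to a nondegenerate local maximizer for $T'$ lying in $\mathcal N$.*

*Proof.* At $x^*$, each pair in stage 1 is, up to sign, a singular pair with value $|\lambda_r|>0$. Rotating it through an angle $t$ toward another singular pair with value $\sigma$ gives $|\lambda_r|\cos^2t+\sigma\sin^2t$. Hence $|\lambda_r|$ is the simple dominant singular value. In stage 2, (2.1) is a polar decomposition of a matrix of full rank. So every step fixes $x^*$, and is single valued and continuous in $(T',x)$ near $(T,x^*)$. Denote the sweep by $\Phi_{T'}$.

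Near $(T,x^*)$, each step strictly increases $F$ unless it leaves the point fixed. For stage 1 this is clear. For stage 2, with tildes marking new values, it follows from

$$F=\operatorname{tr}(U^TV\Lambda)\le\operatorname{tr}(\tilde U^TV\Lambda)=\sum_r\lambda_r\tilde\lambda_r\le (F\tilde F)^{1/2}$$

and the uniqueness of the polar factor. A point fixed by all steps satisfies (2.1).

Choose a small closed coordinate ball $\mathcal B\subset\mathcal N$ about $x^*$ on which $F_T$ has negative definite Hessian. Choose a smaller closed ball $\mathcal B'$ with $\Phi_T(\mathcal B')\subset\operatorname{int}\mathcal B$, and a number $b$ with $\sup_{\mathcal B\setminus\mathcal B'}F_T<b<F_T(x^*)$. These properties persist for $T'$ near $T$. The compact set $\{x\in\mathcal B:F_{T'}(x)\ge b\}$ is then invariant under $\Phi_{T'}$ and contains a fixed neighborhood of $x^*$.

Every accumulation point $x$ of an orbit in this set satisfies $F_{T'}(\Phi_{T'}x)=F_{T'}(x)$, so it is stationary. By strict concavity, $\mathcal B$ contains only one stationary point. $\square$

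We use two classical results.

**Lemma 2.2** (Frobenius; see [4, section 3.5]). *For a prime $p\ge5$, every nontrivial representation of $\mathrm{PSL}_2(\mathbb F_p)$ has dimension at least $(p-1)/2$.*

Let $q$ be a power of 2, let $\nu\ge2$, and put $Q=q^\nu$, $\mathbb F=\mathbb F_q$, and $\mathbb K=\mathbb F_Q$. Fix $\omega$ with $\mathbb K=\mathbb F(\omega)$. Let $\operatorname{Tr}:\mathbb K\to\mathbb F$ be the trace, let $\chi:\mathbb F\to\{\pm1\}$ be the canonical additive character, and set $\psi(z)=\chi(\operatorname{Tr}z)$. Note that $\psi(z^2)=\psi(z)$.

**Lemma 2.3** (Weil). *For $z\in\mathbb K\setminus\{0\}$, one has $\big|\sum_{t\in\mathbb F}\psi(z/(\omega+t))\big|\le2\nu\sqrt q$.*

This is the Hasse–Weil bound for the curve $y^2+y=\sum_{i=0}^{\nu-1}z^{q^i}/(t+\omega^{q^i})$ over $\mathbb F$. The right side has exactly $\nu$ poles, all simple, so the genus is $\nu-1$; see [13, Proposition 3.7.8 and Theorem 5.2.3].

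## 3. Construction of a rigid orthogonal matrix.

The example needs two matrices. An orthogonal matrix $U$ will give the computed orthonormal factors, and a positive definite matrix $G$ will be, up to scale, the Gram matrix of the true nonorthogonal factors.

**Proposition 3.1.** *Let $\tau>0$ and $\nu\ge2$. There is an integer $n$ such that the following holds for every sufficiently large power $q$ of 2, with $R=nq^{2\nu+1}$. There exist*

- *an $R\times R$ orthogonal matrix $U$ whose nonzero entries are $\pm d^{-1/2}$, where $d\ge q^{2\nu}$;*
- *a symmetric matrix $G$ with constant diagonal and $I\preceq G\preceq 2nqI$;*
- *a number $0<c\le2q^{-2\nu}$,*

*which have the following properties, where $\Omega$ is the support of $U$.*

(P1) *The matrix $C=G(U\circ U)$ equals $c$ on $\Omega$, and $|C_{sr}|\le c/2$ off $\Omega$.*

(P2) *If $\mathbf z$ is supported on the support of a column of $U$ and its entries sum to zero, then $\mathbf z^TG\mathbf z\le\tau cd\|\mathbf z\|^2$.*

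(P3) *If $U^TX$ is skew-symmetric, then the part $X_\Omega$ of $X$ supported on $\Omega$ satisfies $\|X_\Omega\|^2\le\frac34\|X\|^2$.*

Property (P3) is the rigidity: every orthogonal motion of $U$ moves a fixed share of its mass off $\Omega$. By (P1) this will lower the objective, and by (P2) the other factors cannot make up the loss.

We obtain $U$ by replacing each entry of a fixed weighing matrix $H$ with a large orthogonal block.

**3.1. The outer matrix.** Let $p\ge5$ be prime and $n=(p^2-1)/2$. Choose a representative of each class $\{\pm x\}$ of nonzero vectors in $\mathbb F_p^2$. Define the $n\times n$ matrix

$$H_{xy}=\begin{cases}\pm p^{-1/2}&\text{if }\det(x,y)=\pm1,\\0&\text{otherwise.}\end{cases}$$

This is a classical type of weighing matrix; compare [1]. Every row and column has $p$ nonzero entries. Distinct rows indexed by parallel vectors have disjoint supports. Rows indexed by independent vectors $x,x'$ meet in exactly two positions, given by $\det(x,y)=1$ and $\det(x',y)=\pm1$, and the two products are $1/p$ and $-1/p$. So $H$ is orthogonal.

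Call the $np$ nonzero positions *edges*. Edges $(x,y)$ and $(x',y')$ are *opposite* if $x\ne x'$, $y\ne y'$, and $(x,y')$, $(x',y)$ are also edges. In that case

$$H_{xy}H_{xy'}H_{x'y}H_{x'y'}=-p^{-2}. \tag{3.1}$$

Let $O$ be the symmetric adjacency matrix of this relation. We bound its spectrum by the multiplicity method of Sarnak and Xue [12].

**Lemma 3.2.** *One has $O=\frac{p-1}{np}J+O'$ with $\|O'\|_2\le2p^{5/6}$.*

*Proof.* Identify edges with matrices $[x\ y]$ of determinant 1 modulo sign, that is, with elements of $\mathrm{PSL}_2(\mathbb F_p)$. Up to sign, an opposite edge has $x'=x+ty$ and $y'=y+ux$ with $tu\ne0$ and $1-tu=\pm1$. Thus $u=2/t$, and $O$ is the sum of the right translations by

$$\gamma_t=\begin{pmatrix}1&-2/t\\t&-1\end{pmatrix},\qquad t\in\mathbb F_p\setminus\{0\}.$$

In particular, its row sums are $p-1$. We have

$$\gamma_t\gamma_u=\begin{pmatrix}1-2u/t&2/t-2/u\\t-u&1-2t/u\end{pmatrix}.$$

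This product is $-I$ if $t=u$, and otherwise determines $(t,u)$. Its diagonal entries $m_1,m_2$ always satisfy $(1-m_1)(1-m_2)=4$.

For $M=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)\in\mathrm{SL}_2(\mathbb F_p)$, let $w(M)$ count the triples $(s,t,u)$ with $\gamma_sM=\gamma_t\gamma_u$. Each $s$ contributes at most one triple, unless $M=\gamma_s$, when it contributes $p-1$. Hence $w(M)\le2(p-1)$. A contributing $s$ satisfies

$$(1-a+2c/s)(1+d-sb)=4.$$

This equation has at most two solutions unless

$$b(1-a)=c(1+d)=0,\qquad(1-a)(1+d)-2bc=4.$$

If $bc\ne0$, these conditions say that $M$ is one of the $\gamma_s$. If $bc=0$, they force $b=c=0$ and $1-a^2=4a$. So $w(M)\le2$ with at most $p+1$ exceptions. Since $\sum_Mw(M)=(p-1)^3$,

$$\sum_Mw(M)^2\le2(p-1)^3+4(p-1)^2(p+1)\le6p^3.$$

Now $O^3$ is the restriction to even functions on $\mathrm{SL}_2(\mathbb F_p)$ of the sum of right translations with coefficients $w$. Therefore

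$$\operatorname{tr}O^6\le|\mathrm{SL}_2(\mathbb F_p)|\sum_Mw(M)^2\le6p^6.$$

On the orthogonal complement of the constants, each eigenspace of $O$ is invariant under left translations and has no nonzero fixed vector. By Lemma 2.2 its dimension is at least $p/3$. The sixth power of its eigenvalue is thus at most $18p^5$. $\square$

**3.2. The blocks.** The blocks come from quadratic forms in characteristic two, in the spirit of the real bases associated with Kerdock codes [2]. A *form* is a polynomial

$$f(\beta)=\ell\beta_1\beta_2+a\beta_1^2+b\beta_2^2$$

on $\mathbb K^2$, identified with $(\ell,a,b)\in\mathbb K^3$. It is *nonsingular* if $\ell\ne0$. In that case put

$$\varepsilon(f)=\psi(ab/\ell^2),\qquad f^\sharp=f/\ell^2,\qquad f^*(x_1,x_2)=f^\sharp(x_2,x_1).$$

Both $f\mapsto f^\sharp$ and $f\mapsto f^*$ are involutions, and $\varepsilon(f^*)=\varepsilon(f)$. For $\alpha\ne0$,

$$\sum_{\beta\in\mathbb K^2}\psi\big(f(\beta)/\alpha+\beta\cdot x\big)=Q\,\varepsilon(f)\,\psi(\alpha f^*(x)). \tag{3.2}$$

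Indeed, translating $\beta$ by $(\alpha/\ell)(x_2,x_1)$ reduces the claim to $x=0$. Then $\psi(a\beta_1^2/\alpha)=\psi(\sqrt{a/\alpha}\,\beta_1)$, so summation over $\beta_1$ forces $\beta_2=\sqrt{a\alpha}/\ell$ and gives $Q\psi(ab/\ell^2)$.

Let $\mathcal V=\mathbb K^2\times\mathbb F$, a group of order $N=Q^2q$. Its characters are $(x,y)\mapsto\psi(\beta\cdot x)\chi(ty)$, indexed by $(\beta,t)\in\mathcal V$. For any form $f$ and $\theta\in\{0,\omega\}$, let $K_f^\theta$ be the convolution operator on $\mathbb R^{\mathcal V}$ whose eigenvalue at $(\beta,t)$ is

$$\psi\big(f(\beta)/(\theta+t)\big)\ \text{ if }\theta+t\ne0,\qquad 0\ \text{ otherwise.}$$

These matrices are real and symmetric, and $K_f^\theta K_g^\theta=K_{f+g}^\theta$. Write $B_f=K_f^\omega$ and $E_f=K_f^0$. Since $\omega\notin\mathbb F$, the matrix $B_f$ is an orthogonal involution. Also $E_fJ=0$.

For nonsingular $f$, let $\Gamma_f=\{(x,\operatorname{Tr}f^*(x)):x\in\mathbb K^2\}$. By Fourier inversion and (3.2), the convolution kernel of $B_f$ is

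$$\varepsilon(f)\,Q^{-1}\psi(\omega f^*(x))\,\mathbf 1_{\Gamma_f}(x,y). \tag{3.3}$$

So $B_f\circ B_f$ has kernel $Q^{-2}\mathbf 1_{\Gamma_f}$. Taking its Fourier transform, with (3.2) applied to $f^*$, gives

$$B_f\circ B_f=\frac{\varepsilon(f)}QE_f+\frac JN. \tag{3.4}$$

The sign $\varepsilon(f)$ in (3.4) will allow $G$ to detect the zero pattern of $H$. Put $D=3\nu$.

**Lemma 3.3.** *Fix $p$ and $\nu$. For all sufficiently large $q$ there are forms $f_1,\dots,f_n,g_1,\dots,g_n$ such that the forms $\varphi_{ij}=f_i+g_j$ are nonsingular and*

(a) *$\varepsilon(\varphi_{ij})=1$ if $H_{ij}\ne0$, and $\varepsilon(\varphi_{ij})=-1$ otherwise;*

(b) *for every $u\in\mathbb K^2\setminus\{0\}$, no value occurs more than $D$ times in any row or column of the array $\operatorname{Tr}\varphi_{ij}^\sharp(u)$.*

*Proof.* Choose $f_i=(\ell_i,a_i,b_i)$ and $g_j=(\ell_j',a_j',b_j')$ independently and uniformly. With probability at least $1-n^2/Q$, all $\ell_{ij}=\ell_i+\ell_j'$ are nonzero. Condition on such values. For a nonempty set $\mathcal S$ of index pairs,

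$$\prod_{(i,j)\in\mathcal S}\varepsilon(\varphi_{ij})=\psi\Big(\sum_{(i,j)\in\mathcal S}(a_i+a_j')(b_i+b_j')/\ell_{ij}^2\Big).$$

Fix $(i_0,j_0)\in\mathcal S$. The coefficient of $b_{i_0}$ is a nonconstant affine function of $a_{j_0}'$, so it vanishes with probability $1/Q$. The expectation of the product therefore has modulus at most $1/Q$. Expanding the indicator of the sign pattern in (a) into these products shows that (a) has conditional probability at least $2^{-n^2}-1/Q$.

Now drop the conditioning, and extend $\sharp$ to a bijection of $\mathbb K^3$ by fixing the singular forms. Within one row or column, the $\varphi_{ij}^\sharp$ are independent uniform points of $\mathbb K^3\cong\mathbb F^D$. Any given $D+1$ of them are affinely dependent over $\mathbb F$ with probability at most $2/q$. Since $n$ and $D$ are fixed, with probability $1-O(1/q)$ no affine hyperplane contains $D+1$ points from one row or column. This implies (b), because $f\mapsto\operatorname{Tr}f(u)$ is a nonzero $\mathbb F$-linear functional for $u\ne0$.

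Thus all requirements hold simultaneously with positive probability when $q$ is large. $\square$

From now on assume also that $q\ge4\nu^2p^2$.

**Lemma 3.4.** *Let $\varphi_1,\dots,\varphi_p$ be the forms attached to the edges in one row or column of $H$. Let $v\in\mathcal V$, and let $\mathbf z_i\in\mathbb R^{\mathcal V}$ be supported on $v+\Gamma_{\varphi_i}$.*

(a) *If the entries of all the $\mathbf z_i$ together sum to zero, then $\|\sum_iE_{\varphi_i}\mathbf z_i\|^2\le(D+1)\sum_i\|\mathbf z_i\|^2$.*

(b) *If $\sum_i\langle\mathbf z_i,B_{\varphi_i}\mathbf e_v\rangle=0$, then $\|\sum_iB_{\varphi_i}\mathbf z_i\|^2\le(D+1)\sum_i\|\mathbf z_i\|^2$.*

*Proof.* By translation invariance, assume $v=0$. Take $\theta=0$ in (a) and $\theta=\omega$ in (b). Let $\ell_i$ be the mixed coefficient of $\varphi_i$. The vectors

$$\xi_{i,u}(x,y)=Q^{-1}\psi\big(\theta\varphi_i^*(x)+u\cdot x/\ell_i\big)\mathbf 1_{\Gamma_{\varphi_i}}(x,y),\qquad u\in\mathbb K^2,$$

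form an orthonormal basis of the vectors supported on $\Gamma_{\varphi_i}$. Since $\varepsilon(\varphi_i)=1$, the hypothesis in either case says that $\sum_i\langle\mathbf z_i,\xi_{i,0}\rangle=0$.

For $\theta+t\ne0$, formula (3.2) shows that the unnormalized Fourier transform of $\xi_{i,u}$ is $\psi(\varphi_i(\beta+u/\ell_i)/(\theta+t))$. The transform of $K_{\varphi_i}^\theta\xi_{i,u}$ is therefore

$$\psi\Big(\frac{\beta_1u_2+\beta_2u_1+\varphi_i^\sharp(u)}{\theta+t}\Big),$$

and it vanishes for $\theta+t=0$. For $u=0$ this does not depend on $i$, so the components with $u=0$ cancel in the sum. By Parseval's identity, vectors with different $u$ are orthogonal, and

$$\langle K_{\varphi_i}^\theta\xi_{i,u},K_{\varphi_j}^\theta\xi_{j,u}\rangle=\frac1q\sum_{t\in\mathbb F,\ t\ne\theta}\psi\Big(\frac{\varphi_i^\sharp(u)+\varphi_j^\sharp(u)}{\theta+t}\Big).$$

Fix $u\ne0$ and $i$. By Lemma 3.3(b), the numerator has trace zero for at most $D$ indices $j$. These entries have modulus at most 1. Every other entry equals $-1/q$ if $\theta=0$, and has modulus at most $2\nu/\sqrt q$ if $\theta=\omega$, by Lemma 2.3. The Gram matrix for this $u$ thus has spectral norm at most $D+2\nu p/\sqrt q\le D+1$. Summing over $u$ proves both claims. $\square$

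**3.3. Proof of Proposition 3.1.** Fix a prime

$$p\ge\max\{8^6,\ 4(3D+4),\ (D+2)/\tau\},$$

and take $q$ and the forms as above. Define matrices with $n\times n$ blocks of size $N$ by

$$U_{ij}=H_{ij}B_{\varphi_{ij}},\qquad (G_0)_{ii'}=E_{f_i}E_{f_{i'}},\qquad G=G_0+I+\frac{J}{2Q^2}.$$

The matrix $U=\operatorname{diag}(B_{f_i})(H\otimes I)\operatorname{diag}(B_{g_j})$ is orthogonal. By (3.3), its nonzero entries are $\pm d^{-1/2}$ with $d=pQ^2$. Every diagonal block of $G_0$ is the convolution $E_0$, so $G$ has constant diagonal. Since $0\preceq G_0\preceq nI$ and $R=nQ^2q$, we have $I\preceq G\preceq2nqI$.

*Proof of* (P1). By (3.4), Lemma 3.3(a), and $E_fJ=0$, the $(i,j)$ block of $G_0(U\circ U)$ is

$$\sum_{i'}H_{i'j}^2E_{f_i+f_{i'}}\frac{E_{f_{i'}+g_j}}Q=\frac{E_{\varphi_{ij}}}Q=\varepsilon(\varphi_{ij})\Big(B_{\varphi_{ij}}\circ B_{\varphi_{ij}}-\frac JN\Big).$$

Also $J(U\circ U)=J$. Hence on $\Omega$ the matrix $C$ has the constant value

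$$c=Q^{-2}\Big(\frac32-\frac1q+\frac1p\Big)\in[Q^{-2},2Q^{-2}].$$

Off $\Omega$, the entries of $Q^2C$ are $\frac12-\frac1q$, $\frac12+\frac1q$, or $-\frac12+\frac1q$. Since $q\ge6$, this proves (P1).

*Proof of* (P2). Consider the column indexed by $(j,v)$, and split $\mathbf z$ into blocks $\mathbf z_i$. Since $E_{f_i}E_{f_{i'}}=E_{\varphi_{ij}}E_{\varphi_{i'j}}$ and $J\mathbf z=0$, Lemma 3.4(a) gives

$$\mathbf z^TG\mathbf z=\Big\|\sum_iE_{\varphi_{ij}}\mathbf z_i\Big\|^2+\|\mathbf z\|^2\le(D+2)\|\mathbf z\|^2.$$

Finally, $D+2\le\tau p\le\tau cd$.

*Proof of* (P3). Put $Y=X_\Omega$ and $Z=U^TY$. The diagonals of $U^TY$ and $YU^T$ equal those of the skew-symmetric matrices $U^TX$ and $XU^T$, so they vanish. For each edge $e=(i,j)$ set

$$\Xi_e=\Xi_{ij}=H_{ij}^{-1}B_{f_i}Y_{ij}B_{g_j},$$

and put $\Xi_{ij}=0$ elsewhere. Then $L:=\sum_e\|\Xi_e\|^2=p\|Y\|^2$.

Fix $j$. Column $v$ of $B_{g_j}(\sum_i\Xi_{ij})B_{g_j}$ is $\sum_iB_{\varphi_{ij}}\mathbf z_i$, where $i$ runs over the edges in column $j$ and $\mathbf z_i=H_{ij}^{-1}Y_{ij}\mathbf e_v$. The vector $\mathbf z_i$ is supported on $v+\Gamma_{\varphi_{ij}}$. Moreover, $\sum_i\langle\mathbf z_i,B_{\varphi_{ij}}\mathbf e_v\rangle$ is $p$ times a diagonal entry of $U^TY$, and so is zero. Lemma 3.4(b), and the same argument for the transposes, yield

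$$\sum_j\Big\|\sum_i\Xi_{ij}\Big\|^2\le(D+1)L,\qquad\sum_i\Big\|\sum_j\Xi_{ij}\Big\|^2\le(D+1)L. \tag{3.5}$$

Block multiplication gives

$$\operatorname{tr}Z^2=\sum_{i,i',j,j'}H_{ij}H_{ij'}H_{i'j}H_{i'j'}\operatorname{tr}(\Xi_{ij}\Xi_{i'j'}).$$

Separating the terms with $i=i'$ or $j=j'$ and using (3.1), we obtain

$$p^2\operatorname{tr}Z^2=\sum_i\operatorname{tr}\Big[\Big(\sum_j\Xi_{ij}\Big)^2\Big]+\sum_j\operatorname{tr}\Big[\Big(\sum_i\Xi_{ij}\Big)^2\Big]-\sum_e\operatorname{tr}(\Xi_e^2)-\sum_{e,e'}O_{ee'}\operatorname{tr}(\Xi_e\Xi_{e'}).$$

By Lemma 3.2, the Cauchy–Schwarz inequality, and (3.5), the last sum has modulus at most

$$\frac1n\Big\|\sum_e\Xi_e\Big\|^2+2p^{5/6}L\le(D+1+2p^{5/6})L.$$

The first three sums contribute at most $(2D+3)L$ in modulus. By the choice of $p$,

$$|\operatorname{tr}Z^2|\le\frac{3D+4+2p^{5/6}}p\|Y\|^2\le\frac12\|Y\|^2.$$

The skew-symmetric part of $Z$ therefore has squared norm $\frac12(\|Z\|^2-\operatorname{tr}Z^2)\le\frac34\|Y\|^2$. As $U^TX$ is skew-symmetric,

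$$\|Y\|^2=\langle X,Y\rangle=\langle U^TX,Z\rangle\le\tfrac{\sqrt3}2\|X\|\|Y\|.$$

This proves (P3). $\square$

## 4. Worst-case local maximizers.

**4.1. An attracting maximizer with small weights.** Fix $k\ge3$, put $m=k-2$, and apply Proposition 3.1 with $\tau=(20k)^{-2}$. Let $\mathbf b_1,\dots,\mathbf b_R$ have Gram matrix $G$, in a space of any dimension at least $R$. Let $\eta\ge1$ be the diagonal entry of $G$, and let $\mathbf u_r$ be the columns of $U$. Define

$$\mathbf a_s=\frac{\mathbf b_s}{\sqrt\eta},\qquad\mathbf x_r=\frac1{\sqrt c}\sum_sU_{sr}^2\mathbf b_s,\qquad T=\sum_{s=1}^R\mathbf a_s^{\otimes m}\otimes\mathbf e_s\otimes\mathbf e_s. \tag{4.1}$$

Then $\langle\mathbf a_s,\mathbf x_r\rangle=C_{sr}/\sqrt{\eta c}$, and $\|\mathbf x_r\|=1$ by (P1). Let $x^*$ be the point whose $r$th tuple is $(\mathbf x_r,\dots,\mathbf x_r,\mathbf u_r,\mathbf u_r)$.

**Lemma 4.1.** *For both $\mu=1$ and $\mu=2$, the point $x^*$ is a nondegenerate local maximizer. All its weights equal $\lambda=(c/\eta)^{m/2}$, and $S^{(i)}=\lambda^2I$.*

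*Proof.* On $\Omega$ we have $\langle\mathbf a_s,\mathbf x_r\rangle=\sqrt{c/\eta}$. This gives $\lambda_r=\lambda$, and $V^{(i)}\Lambda=\lambda^2U$ in the last two modes. The feasible manifold for $\mu=2$ contains $x^*$ and is a submanifold of that for $\mu=1$. So it suffices to treat $\mu=1$.

A tangent vector consists of vectors $\mathbf w_r^l\perp\mathbf x_r$ for $1\le l\le m$, a matrix $Y$ with columns $Y_r\perp\mathbf u_r$, and a matrix $X=UA$ with $A$ skew-symmetric. Move the free vectors along great circles with velocities $\mathbf w_r^l$ and $Y_r$, and move the last factor along $Ue^{tA}$.

Put $\zeta_{sr}^l=\langle\mathbf b_s,\mathbf w_r^l\rangle/\sqrt c$. We claim that

$$\sum_sU_{sr}^2\zeta_{sr}^l=0,\qquad\sum_sU_{sr}^2(\zeta_{sr}^l)^2\le\tau\|\mathbf w_r^l\|^2. \tag{4.2}$$

The first sum is $\langle\mathbf x_r,\mathbf w_r^l\rangle=0$. For the second, let $\mathbf z$ be the restriction of $(\zeta_{sr}^l)_s$ to the support of $\mathbf u_r$. Its entries sum to zero, so (P2) gives

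$$\|\mathbf z\|^2=c^{-1/2}\Big\langle\sum_sz_s\mathbf b_s,\mathbf w_r^l\Big\rangle\le\sqrt{\tau d}\,\|\mathbf z\|\|\mathbf w_r^l\|,$$

as required.

Let $P_{sr}=(C_{sr}/c)^m$. Expand $\lambda_r$ along the curve. The linear term vanishes by (4.2) and $X_r,Y_r\perp\mathbf u_r$. Thus $\lambda_r(t)=\lambda(1+t^2\rho_r)+O(t^3)$, where

$$\begin{aligned}\rho_r={}&\sum_{l<l'}\sum_sU_{sr}^2\zeta_{sr}^l\zeta_{sr}^{l'}+\sum_l\sum_sU_{sr}\zeta_{sr}^l(X_{sr}+Y_{sr})+\sum_sP_{sr}X_{sr}Y_{sr}\\&-\frac12\Big(\sum_l\|\mathbf w_r^l\|^2+\|X_r\|^2+\|Y_r\|^2\Big).\end{aligned}$$

In particular, $x^*$ is stationary. By (P1) and (P3),

$$\|P\circ X\|^2\le\|X_\Omega\|^2+\tfrac14\|X-X_\Omega\|^2\le\tfrac{13}{16}\|X\|^2.$$

Write $W=\sum_{l,r}\|\mathbf w_r^l\|^2$. The last estimate, (4.2), and the Cauchy–Schwarz inequality give

$$2\sum_r\rho_r\le\big((m-1)\tau+2\sqrt\tau-1\big)W+\Big(\frac{\sqrt{13}}4+m\sqrt\tau-1\Big)\big(\|X\|^2+\|Y\|^2\big).$$

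Both coefficients are negative, because $\sqrt\tau=1/(20k)$ and $\sqrt{13}/4<0.91$. Since $F(t)=\lambda^2(R+2t^2\sum_r\rho_r)+O(t^3)$, the Hessian is negative definite. $\square$

**Theorem 4.2.** *Let $k\ge3$ and $\delta>0$. There is $K=K(k,\delta)$ such that, for infinitely many $R$, there is a tensor $T\in(\mathbb R^R)^{\otimes k}$ of the form (1.2) with all $\sigma_s=1$ and the following properties.*

(a) *The last two factor matrices of $T$ are orthogonal, and the others have condition number at most $KR^\delta$.*

(b) *For both $\mu=1$ and $\mu=2$, problem (1.1) has a regular nondegenerate local maximizer $x^*$ with*

$$\lambda_r^2\le KR^{2-k+\delta}\quad\text{for all }r,\qquad\frac{F(x^*)}{\max F}\le KR^{2-k+\delta}.$$

(c) *At $x^*$, one has $|\langle\mathbf a_s^{(i)},\mathbf u_r^{(i)}\rangle|\le KR^{-1/2+\delta}$ for all $i,s,r$.*

(d) *For all tensors near $T$ and all starting points near $x^*$, Algorithm 1 converges to a nondegenerate local maximizer satisfying the bounds in (b) and (c).*

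*Proof.* Choose $\nu\ge2$ with $2\nu+1\ge k/\delta$, and use (4.1) with $\mathbf b_s\in\mathbb R^R$. The integer $n$ depends only on $k$ and $\delta$. Since $R=nq^{2\nu+1}$, we have $q\le R^{\delta/k}$ and $q^{-2\nu}=nq/R$.

The condition number of $[\mathbf a_1,\dots,\mathbf a_R]$ is at most $\sqrt{2nq}$, which proves (a). Lemma 4.1 gives $\lambda_r^2\le(2nq/R)^{k-2}$, and $\max F=R$, which proves (b). The inner products in (c) are at most $\sqrt c$ in modulus in the first $k-2$ modes, and at most $d^{-1/2}$ in the last two. After enlarging $K$, part (d) follows from Lemma 2.1 and continuity. $\square$

**4.2. The matching lower bound.** Now let $T$ be any tensor of the form (1.2), and consider a regular local maximizer. Define

$$o_j=o_j(s,r)=\langle\mathbf a_s^{(j)},\mathbf u_r^{(j)}\rangle,\qquad h_{sr}=\lambda_r\sigma_s\prod_{j=1}^ko_j,\qquad\alpha_s=\sum_rh_{sr}.$$

Then $\sum_sh_{sr}=\lambda_r^2$ and $\sum_s\alpha_s=F$. In an orthonormal mode $i$, regularity and (2.1) show that $U^{(i)}$ has the same range as $V^{(i)}\Lambda$. This range lies in the span of the $\mathbf a_s^{(i)}$. Hence the $R\times R$ matrix $(o_i(s,r))$ is orthogonal.

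**Lemma 4.3.** *For every free mode $l$, every orthonormal mode $i$, and all $s,r$,*

$$\sigma_s^2\prod_{j\ne l,i}o_j^2\le\alpha_s+\lambda_r^2. \tag{4.3}$$

*Proof.* Write $\mathbf z=\mathbf a_s^{(i)}$, $\mathbf u=\mathbf u_r^{(i)}$, and $A=\mathbf z\mathbf u^T-\mathbf u\mathbf z^T$. Let $M\in\mathbb R^{I_l\times I_i}$ be the contraction of $T$ with the $\mathbf u_r^{(j)}$, $j\ne l,i$. By (2.1) and the orthonormality of the $\mathbf a_s^{(i)}$,

$$M\mathbf u=\lambda_r\mathbf u_r^{(l)},\qquad M\mathbf z=\sigma_s\Big(\prod_{j\ne l,i}o_j\Big)\mathbf a_s^{(l)}.$$

Replace $U^{(i)}$ by $e^{tA}U^{(i)}$, and replace $\mathbf u_r^{(l)}$ by the unit vector in the direction of $\lambda_rMe^{tA}\mathbf u$. This is a smooth feasible curve through the maximizer. Along it, the coefficient of $t^2$ in $F$ is

$$\|MA\mathbf u\|^2+\sum_{r'\ne r}\lambda_{r'}'(0)^2+\operatorname{tr}(S'A^2),\qquad S'=V^{(i)}\Lambda(U^{(i)})^T.$$

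This coefficient is nonpositive, and $S'$ is symmetric by (2.1). Using $A\mathbf u=\mathbf z-o_i\mathbf u$ and $A^2=o_i(\mathbf z\mathbf u^T+\mathbf u\mathbf z^T)-\mathbf z\mathbf z^T-\mathbf u\mathbf u^T$, we find

$$\|MA\mathbf u\|^2=\sigma_s^2\prod_{j\ne l,i}o_j^2-2h_{sr}+o_i^2\lambda_r^2,\qquad\operatorname{tr}(S'A^2)=2h_{sr}-\alpha_s-\lambda_r^2.$$

Adding these identities proves (4.3). $\square$

**Theorem 4.4.** *Let $k\ge3$, and suppose that $\mu\in\{1,2\}$ or $1\le\mu\le k/2$. For every tensor (1.2), every regular local maximizer of (1.1) satisfies*

$$\max_r\lambda_r^2\ge(3k)^{-2k}R^{2-k}\min_s\sigma_s^2. \tag{4.4}$$

*If $k=3$, it also satisfies $F\ge\|T\|_F^2/(2R)$.*

*Proof.* First suppose that $\mu\le k/2$. By (4.3), $\alpha_s\ge-\min_r\lambda_r^2\ge-F/R$. Hence $\sum_s\max(\alpha_s,0)\le2F$. With $\Delta_{sr}=\max(\alpha_s,0)+\lambda_r^2$, the orthogonality of the matrices $(o_i(s,r))$ gives

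$$\sum_{s,r}\Delta_{sr}\Big(\frac1R+\sum_{i>k-\mu}o_i^2\Big)\le3(\mu+1)F=3(\mu+1)\sum_{s,r}h_{sr}.$$

Put $\kappa=1/(3k)$. There is therefore a pair $(s,r)$ for which, omitting its indices,

$$h\ge\kappa\Delta/R,\qquad h\ge\kappa\Delta o_i^2\quad(i>k-\mu).$$

Multiply (4.3) by $\lambda_r^2o_l^2o_i^2$. For every free mode $l$ and orthonormal mode $i$ we obtain

$$o_l^2o_i^2\ge\frac{h^2}{\lambda_r^2\Delta}\ge\frac{\kappa^2}{R^2}\cdot\frac\Delta{\lambda_r^2},\qquad o_l^2\ge\frac{\kappa h}{\lambda_r^2}\ge\frac{\kappa^2}R\cdot\frac\Delta{\lambda_r^2}. \tag{4.5}$$

Match the $\mu$ orthonormal modes with distinct free modes. In the identity $h^2=\lambda_r^2\sigma_s^2\prod_jo_j^2$, bound one matched pair below by $h^2/(\lambda_r^2\Delta)$. Use the rightmost bounds in (4.5) for the other $\mu-1$ pairs and for the $k-2\mu$ unmatched modes. This gives

$$\Delta\ge\sigma_s^2R^{2-k}\big(\kappa^2\Delta/\lambda_r^2\big)^{k-\mu-1}.$$

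Since $k-\mu-1\ge1$ and $\Delta\ge\lambda_r^2$, inequality (4.4) follows.

If $k=3$ and $\mu=2$, summing (4.3) over $s$ and $r$ gives $\|T\|_F^2\le2RF$. This implies (4.4) as well.

Finally, let $k=3$ and $\mu=1$, and let $M_r$ be the contraction of $T$ with $\mathbf u_r^{(3)}$. The rotation argument in Lemma 2.1 shows that $|\lambda_r|=\|M_r\|_2$. Since $M_r$ has rank at most $R$, we get $RF\ge\sum_r\|M_r\|^2=\|T\|_F^2$. $\square$

For $\mu\in\{1,2\}$, Theorem 4.2 shows that neither exponent of $R$ in Theorem 4.4 can be improved.

## 5. Further examples.

**5.1. Initial guesses.** Two of the initial guesses tested in [7] are deterministic. The *identity* guess takes the first $R$ coordinate vectors in each mode. The *singular value* guess takes the $R$ leading left singular vectors of each unfolding.

**Corollary 5.1.** *Let $k=4$, $\mu=2$, and $\delta>0$. There is $K=K(\delta)$ such that, for infinitely many $R$, some exactly decomposable tensor $T$ of size $(R+1)\times(R+1)\times R\times R$ with unit weights has the following property. Every neighborhood of $T$ contains a nonempty open set of tensors for which $\max F\ge R-1$, while Algorithm 1 converges from both deterministic guesses to a point with $F\le KR^{-1+\delta}$. From independent Haar distributed orthonormal factors, the same happens with positive probability.*

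*Proof.* Use (4.1) with the $\mathbf b_s$ in the first $R$ coordinates of $\mathbb R^{R+1}$, and apply $U^T$ in the last two modes. Both orthonormal factors of $x^*$ become $I$. The first step of Algorithm 1 overwrites both free modes. So by Lemma 2.1 it suffices that the two initial orthonormal factors be close to $I$, up to signs. This holds for the identity guess, and with positive probability for the random guess.

For the singular value guess, let $\Sigma=\operatorname{diag}(R,R-1,\dots,1)$ and

$$T_\epsilon=T+\epsilon\,\mathbf e_{R+1}\otimes\mathbf e_{R+1}\otimes\Sigma.$$

In each of the last two modes, the rows of the unfolding of $T_\epsilon$ have Gram matrix $I+\epsilon^2\Sigma^2$. Its eigenvalues are simple, and its ordered eigenvectors are $\mathbf e_1,\dots,\mathbf e_R$. For small $\epsilon>0$, a sufficiently small neighborhood of $T_\epsilon$ has the required property. $\square$

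**5.2. Three orthonormal factors.** For $\mu=3$ we prove a weaker statement, which concerns second-order stationarity only.

**Proposition 5.2.** *Let $k=\mu=3$, let $R\ge4$ be a power of 4, and let $T=\sum_{s=1}^R\mathbf e_s^{\otimes3}$. Then Algorithm 1 has a regular stationary fixed point with negative semidefinite Hessian and $F=1$, whereas $\max F=R$.*

*Proof.* Index coordinates by $\mathbb F_R$, with canonical character $\chi$. Let $\theta_1,\theta_2,\theta_3$ be the cube roots of unity, so that $\sum_i\theta_i=\sum_i\theta_i^{-1}=0$. The matrices

$$U_{sr}^{(i)}=R^{-1/2}\chi(\theta_isr)$$

are orthogonal, and their entrywise product is the constant $R^{-3/2}$. Thus $\lambda_r=R^{-1/2}$ and $V^{(i)}\Lambda=U^{(i)}/R$. It remains to examine the Hessian.

Write a tangent vector as $X_i=U^{(i)}A_i=U^{(i)}\circ\xi_i$, with $A_i$ skew-symmetric. Along the curves $U^{(i)}e^{tA_i}$, the coefficient of $t^2$ in $F$ is

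$$R^{-2}\Big(2\sum_{i<j}\langle\xi_i,\xi_j\rangle-\sum_i\|\xi_i\|^2\Big). \tag{5.1}$$

The tangency condition $X_i=-U^{(i)}X_i^TU^{(i)}$ reads

$$\xi_i(s,r)=-\frac1R\sum_{s',r'}\chi\big(\theta_i(s+s')(r+r')\big)\xi_i(s',r').$$

After a Fourier transform it becomes $\hat\xi_i(u,v)=-\chi(uv/\theta_i)\hat\xi_i(u,v)$. The three signs $\chi(uv/\theta_i)$ have product 1. At each frequency, therefore, at least one $\hat\xi_i$ vanishes. If the other two have values $a$ and $b$, that frequency contributes a positive multiple of $-(a-b)^2$ to (5.1). $\square$

## 6. Conclusion.

With one or two orthonormal factors, exact decomposability does not guarantee that the algorithm of Guan and Chu finds the decomposition, or even a fixed fraction of the optimal value. For unit weights, the largest squared weight at a regular local maximizer has worst-case exponent $2-k$, and this exponent is approached by stable limits of the algorithm. Several questions remain.

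- For $k\ge4$ we have determined the exponent of the largest weight, but not that of the objective. For unit weights, our bounds place the worst-case exponent of $F/\max F$ between $1-k$ and $2-k$.
- For $\mu\ge3$ we do not know whether an exactly decomposable tensor can have a nonglobal local maximizer. By Proposition 5.2, second-order conditions alone cannot exclude one when $\mu=3$.
- The ranks in Theorem 4.2 are far beyond computational reach, so the theorem does not conflict with the rank-5 experiments of [7]. We have not estimated the size of the basin of attraction or the smallest rank at which the phenomenon occurs.
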